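# The strong conical hull intersection property for programs with nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar proved that a convex constraint system admits Lagrange multipliers for all continuous convex objectives exactly when it has a sharpened form of the strong conical hull intersection property (CHIP). We extend this theorem to the problem

$$(P_f)\quad \min\{f(x)\mid x\in C,\ -g(x)\in S\},$$

where $C$ is an arbitrary subset of a Banach space $X$, $g$ is an arbitrary map into a Banach space and $S$ is a closed convex cone. With Fréchet normals and subgradients, the multiplier rule holds for every continuous convex $f$ minimized at a given point if and only if the contingent cone of the feasible set there is convex and its polar is the multiplier cone. The rule then holds for all locally Lipschitz objectives, with the Michel–Penot subdifferential. For any other multiplier cone that is weak\* Lindelöf, as every cone is when $X$ is separable, we characterize the rule by a separation property. The Lindelöf assumption cannot be omitted in any nonseparable space. For closed feasible sets, we also show that strong Fenchel–Lagrange duality for all solvable problems with continuous convex objectives forces the feasible set to be convex.

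**Key words.** Strong conical hull intersection property – weakest constraint qualification – nonconvex constraints – Lagrange multipliers – strong duality

## 1. Introduction

We study the model problem

$$(P_f)\quad \min\{f(x)\mid x\in C,\ -g(x)\in S\},$$

where $X$ and $Y$ are real Banach spaces, $S\subset Y$ is a closed convex cone, $C\subset X$ and $g:X\to Y$. No convexity, closedness, continuity or differentiability is required of $C$ or $g$. We write $D:=g^{-1}(-S)$, and $K:=C\cap D$ is the feasible set.

For closed convex $C$ and continuous $S$-convex $g$, Jeyakumar [14, Theorem 3.3] proved that multipliers exist for every continuous convex $f$ and every minimizer if and only if $\{C,D\}$ has the sharpened strong CHIP. We show that the assumptions on $C$ and $g$ can all be dropped (Theorem 3.2). Normals and subgradients of the constraints are taken in the Fréchet sense, and the conical hull is replaced by the contingent cone. The only convexity left is that of the contingent cone of $K$, and it is part of the necessary and sufficient condition.

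Nonconvex constraints also admit other multiplier rules, for instance with Clarke subgradients or Gâteaux derivatives. Theorem 3.1 gives the weakest constraint qualification for every rule whose multiplier cone is weak\* Lindelöf. In both theorems, a rule valid for convex objectives is automatically valid for locally Lipschitz ones.

The theorem of [14] has been extended to more general convex systems by Boţ, Grad and Wanka [6, 7] and by Fang, Li and Ng [11]. Chieu, Jeyakumar, Li and Mohebi [8] and Mohebi [17] allow nonconvex inequality constraints but keep the feasible set convex. For nonconvex feasible sets, Gould and Tolle [12] found the weakest qualification for differentiable objectives. Bazaraa, Goode, Nashed and Shetty [3] found one for a nondifferentiable rule with finitely many constraints in a reflexive space, and Azé [1] related the existence of multipliers for $C^1$ constraints to metric subregularity. The sufficiency of Abadie-type conditions is well known in many settings [4, 13, 16, 19].

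Our contribution is necessity, for arbitrary constraints in arbitrary Banach spaces. In finite dimensions Theorem 3.2 is elementary, but two obstacles arise in general. The Fréchet normal cone need not be weak\* closed (Example 3.2). Moreover, for other multiplier rules, the contingent cone and the multiplier cone together do not determine whether the rule holds (Example 3.3). We overcome both by building an objective scale by scale. That idea goes back to [12]; here the objective is convex and its first-order model changes with the scale.

Section 2 fixes the notation. Section 3 contains the multiplier theorems and examples showing their limits. Section 4 treats strong duality.

## 2. Preliminaries

The closed unit ball of the dual $X^*$ is denoted by $B^*$. A *cone* is a nonempty set that is stable under multiplication by nonnegative scalars; it need not be convex. For $E\subset X$ and $M\subset X^*$ we put

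$$E^o:=\{u\in X^*: u\le 0\text{ on }E\},\qquad M^o:=\{d\in X: u(d)\le0\ \ \forall u\in M\}.$$

We write $S^+:=-S^o$ and $\lambda g:=\lambda\circ g$. The symbols $\delta_E$, $f^*$ and $\partial f$ denote the indicator function, the conjugate and the convex subdifferential. Minimizers are global unless called local.

Let $x\in K$. We shall use the lower derivative of the distance function,

$$\kappa(d):=\liminf_{t\downarrow0}\frac{\operatorname{dist}(x+td,K)}{t}\qquad(d\in X).$$

The function $\kappa$ is positively homogeneous and $1$-Lipschitz, and $0\le\kappa(d)\le\|d\|$. Its zero set is the *contingent cone* $T_K(x)$.

The *Fréchet normal cone* $\hat N_K(x)$ consists of all $u\in X^*$ such that, for each $\eta>0$,

$$u(z-x)\le\eta\|z-x\|\quad\text{for all }z\in K\text{ near }x.$$

It is a norm closed convex cone contained in $T_K(x)^o$. If $K$ is convex, then $T_K(x)$ is the closed conical hull of $K-x$, and $\hat N_K(x)=T_K(x)^o=(K-x)^o$.

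The *Fréchet subdifferential* $\hat\partial\varphi(x)$ of $\varphi:X\to\mathbb R$ consists of all $u\in X^*$ with $\varphi(z)\ge\varphi(x)+u(z-x)-o(\|z-x\|)$. It equals $\partial\varphi(x)$ when $\varphi$ is convex. Define the cone

$$\hat Ng(x)_o:=\bigcup\{\hat\partial(\lambda g)(x):\lambda\in S^+,\ \lambda g(x)=0\}.$$

Since $\lambda g\le0$ on $D$ for $\lambda\in S^+$, we have

$$\hat N_C(x)+\hat Ng(x)_o\subset\hat N_C(x)+\hat N_D(x)\subset\hat N_K(x)\subset T_K(x)^o.\tag{2.1}$$

If $f$ is Lipschitz near $x$, its *Michel–Penot derivative* [15] is the continuous sublinear function

$$f^\diamond(x;d):=\sup_{e\in X}\ \limsup_{t\downarrow0}\frac{f(x+te+td)-f(x+te)}{t}.$$

The set $\partial^\diamond f(x):=\{u\in X^*:u\le f^\diamond(x;\cdot)\}$ is contained in Clarke's subdifferential. If $f$ has a sublinear directional derivative $p$ at $x$, then

$$f^\diamond(x;d)=\sup_e\,[p(e+d)-p(e)]=p(d).\tag{2.2}$$

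In particular, $\partial^\diamond f=\partial f$ for continuous convex $f$.

A set $M\subset X^*$ is *weak\* Lindelöf* if each of its weak\* open covers has a countable subcover. Every countable union of weak\* closed sets has this property, being weak\* $\sigma$-compact. If $X$ is separable, every subset of $X^*$ has it, because $B^*$ is weak\* compact and metrizable.

Besides standard convex analysis [20], we use the following results.

- *Krein–Šmulian* [10]. A convex cone $N\subset X^*$ is weak\* closed if $N\cap B^*$ is.
- *Mazur–Orlicz* [18]. If $q$ is continuous and sublinear and $W$ is nonempty and convex, then some $u\in\partial q(0)$ satisfies $\inf_Wu=\inf_Wq$.
- *James* [10]. On a nonreflexive Banach space some continuous linear functional does not attain its norm.
- *Ekeland* [20]. If $\varphi$ is continuous and bounded below on a nonempty closed set $K\subset X$ and $\eta>0$, then some $x\in K$ minimizes $\varphi+\eta\|\cdot-x\|$ on $K$.

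## 3. Strong CHIP and Lagrange Multipliers without Convexity

We first treat a multiplier rule $0\in\partial f(x)+M$ with an arbitrary cone $M$, and then specialize to the cones in (2.1). Throughout this section $x\in K$ is fixed.

**Definition 3.1.** *A cone $M\subset X^*$ has the tangential separation property for $K$ at $x$ if, for every nonempty convex set $W\subset X$ with $\inf_W\kappa>0$, there is $m\in M$ with $\inf_Wm>0$.*

The next two lemmas produce our test objectives.

**Lemma 3.1.** *Let $W\subset X$ be nonempty and convex, and let $\kappa\ge\varepsilon>0$ on $W$. Put $R:=2/\varepsilon$ and*

$$p_W(d):=\inf\{R\|d-tw\|-t:\ t\ge0,\ w\in W\}.$$

*Then $p_W$ is sublinear, $-R\kappa\le p_W\le R\|\cdot\|$, and $p_W\le-1$ on $W$. If $W$ is compact, then $p_W(z-x)\ge0$ for all $z\in K$ near $x$.*

*Proof.* The choices $t=0$ and $t=1$ give the two upper bounds. The lower bound follows from

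$$R\|d-tw\|\ge R\,(t\kappa(w)-\kappa(d))\ge2t-R\kappa(d).$$

Thus $p_W$ is finite. It is sublinear because $\{(tw,t):t\ge0,\ w\in W\}$ is a convex cone.

Let $W$ be compact, and choose a finite $\varepsilon/4$-net in $W$. There is $\tau>0$ such that $\operatorname{dist}(x+tw,K)\ge3\varepsilon t/4$ for all $w$ in the net and $0\le t\le\tau$. Hence

$$\operatorname{dist}(x+tw,K)\ge\varepsilon t/2\qquad(w\in W,\ 0\le t\le\tau).$$

Take $z\in K$ with $\|z-x\|\le\varepsilon\tau/2$, and let $w\in W$. For $t\le\tau$, the last inequality gives $\|z-x-tw\|\ge\varepsilon t/2$. For $t>\tau$, the same estimate holds because $\|w\|\ge\kappa(w)\ge\varepsilon$. So $p_W(z-x)\ge0$. □

**Lemma 3.2.** *Let $p_n:X\to\mathbb R$, $n\ge1$, be sublinear, with $p_n\le R\|\cdot\|$ for a common constant $R$. Suppose that for each $n$ there is $r_n>0$ such that*

$$p_n(z-x)\ge-\|z-x\|/n\qquad(z\in K,\ \|z-x\|\le r_n).$$

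*Then there is a Lipschitz convex function $f:X\to\mathbb R$ whose unique minimizer on $K$ is $x$, and which satisfies*

$$v(d)\le\limsup_{n\to\infty}p_n(d)\qquad(v\in\partial f(x),\ d\in X).\tag{3.1}$$

*Proof.* We may assume that $x=0$ and that $r_n$ decreases strictly to $0$. Define

$$f(z):=\max\Big\{\|z\|-r_1,\ \sup_{n\ge1}\Big[p_n(z)+\frac{2\|z\|-r_{n+1}}{n}\Big]\Big\}.$$

Then $f$ is convex and $(R+2)$-Lipschitz, and $f(0)=0$.

Let $z\in K\setminus\{0\}$. If $\|z\|>r_1$, then $f(z)>0$. Otherwise $r_{n+1}<\|z\|\le r_n$ for some $n$, and $f(z)\ge(\|z\|-r_{n+1})/n>0$. So $0$ is the unique minimizer.

For $v\in\partial f(0)$, $d\in X$ and $t>0$ we have

$$v(d)\le\frac{f(td)}t=\max\Big\{\|d\|-\frac{r_1}t,\ \sup_{n\ge1}\Big[p_n(d)+\frac{2\|d\|}n-\frac{r_{n+1}}{nt}\Big]\Big\}.$$

Fix $k$ and let $t\downarrow0$. The first entry and the terms with $n<k$ tend to $-\infty$. Hence $v(d)\le\sup_{n\ge k}[p_n(d)+2\|d\|/n]$. Letting $k\to\infty$ gives (3.1). □

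**Theorem 3.1.** *Let $K$ be any subset of $X$, let $x\in K$, and let $M$ be any cone in $X^*$. Consider the following assertions.*

*(1) $M$ has the tangential separation property for $K$ at $x$.*

*(2) For each continuous convex $f:X\to\mathbb R$ having $x$ as a minimizer on $K$, $\ 0\in\partial f(x)+M$.*

*(3) For each $f:X\to\mathbb R$ that is Lipschitz near $x$ and has $x$ as a local minimizer on $K$, $\ 0\in\partial^\diamond f(x)+M$.*

*Then (1) and (3) are equivalent and imply (2). If $M$ is weak\* Lindelöf, in particular if $X$ is separable, all three are equivalent.*

*Proof.* [(1) ⟹ (3)]. Let $L>0$ be a Lipschitz constant of $f$ near $x$, and put $p:=f^\diamond(x;\cdot)$. We begin with Clarke's penalization argument [9]. Given $d\in X$ and $t>0$, choose $z_t\in K$ with

$$\|x+td-z_t\|\le\operatorname{dist}(x+td,K)+t^2.$$

Then $z_t\to x$ as $t\downarrow0$. For small $t$ we therefore have $f(z_t)\ge f(x)$, and so

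$$f(x+td)-f(x)\ge-L\,(\operatorname{dist}(x+td,K)+t^2).$$

Dividing by $t$ and taking upper limits gives $p\ge-L\kappa$.

If $p\ge0$, then $0\in\partial^\diamond f(x)$, and we are done because $0\in M$. Otherwise $W:=\{d:p(d)\le-1\}$ is nonempty and convex, and $\kappa\ge1/L$ on $W$. By (1), there is $m\in M$ with $c:=\inf_Wm>0$. The constraint $p(d)+1\le0$ satisfies Slater's condition, so there is $\mu\ge0$ with

$$m(d)+\mu\,(p(d)+1)\ge c\qquad(d\in X).$$

Taking $d=0$ shows that $\mu>0$, and homogeneity gives $m+\mu p\ge0$. Thus $-m/\mu\in\partial^\diamond f(x)$, while $m/\mu\in M$.

[(3) ⟹ (1)]. Let $W$, $R$ and $p_W$ be as in Lemma 3.1, and put

$$f(z):=\max\{p_W(z-x),\ -R\operatorname{dist}(z,K)\}.$$

This function is Lipschitz, nonnegative on $K$ and zero at $x$. Since

$$\limsup_{t\downarrow0}\frac{-R\operatorname{dist}(x+td,K)}{t}=-R\kappa(d)\le p_W(d),$$

its directional derivative at $x$ exists and equals $p_W$. By (2.2) and (3), some $m\in M$ satisfies $-m\le p_W$. Hence $m\ge1$ on $W$.

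[(3) ⟹ (2)]. Continuous convex functions are locally Lipschitz, and for them $\partial^\diamond f=\partial f$.

[(2) ⟹ (1), for weak\* Lindelöf $M$]. Suppose that $\kappa\ge\varepsilon>0$ on a nonempty convex set $W$, but $\inf_Wm\le0$ for all $m\in M$. The weak\* open sets $\{u:u(w)<1\}$, $w\in W$, then cover $M$. So there is a sequence $(w_k)$ in $W$ such that

$$\text{each }m\in M\text{ satisfies }m(w_k)<1\text{ for some }k.\tag{3.2}$$

The sets $W_n:=\operatorname{conv}\{w_1,\dots,w_n\}$ are compact subsets of $W$. By Lemma 3.1, the functions $p_n:=p_{W_n}$ satisfy the hypotheses of Lemma 3.2 with $R=2/\varepsilon$. Let $f$ be the resulting function. Since $p_n(w_k)\le-1$ for $n\ge k$, (3.1) gives $-v(w_k)\ge1$ for all $v\in\partial f(x)$ and all $k$. By (3.2), $-v\notin M$ for every such $v$. This contradicts (2). □

We now return to $(P_f)$.

**Definition 3.2.** *The pair $\{C,D\}$ has the sharpened strong CHIP (resp. the strong CHIP) at $x\in K$ if $T_K(x)$ is convex and*

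$$T_K(x)^o=\hat N_C(x)+\hat Ng(x)_o\qquad\big(\text{resp. }T_K(x)^o=\hat N_C(x)+\hat N_D(x)\big).$$

When $C$ is closed and convex and $g$ is continuous and $S$-convex, these are exactly the properties used in [14]. The following theorem, applied at each feasible point, therefore contains [14, Theorem 3.3]. It needs no Lindelöf assumption.

**Theorem 3.2.** *Let $C\subset X$ and $g:X\to Y$ be arbitrary, and let $x\in K$. Put*

$$M:=\hat N_C(x)+\hat Ng(x)_o\qquad\big(\text{resp. }M:=\hat N_C(x)+\hat N_D(x)\big).$$

*Then (1), (2) and (3) below are equivalent.*

*(1) $\{C,D\}$ has the sharpened strong CHIP (resp. the strong CHIP) at $x$.*

*(2) For each continuous convex $f:X\to\mathbb R$ such that $x$ is a minimizer of $(P_f)$, $\ 0\in\partial f(x)+M$.*

*(3) For each $f:X\to\mathbb R$, Lipschitz near $x$, such that $x$ is a local minimizer of $(P_f)$, $\ 0\in\partial^\diamond f(x)+M$.*

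*Proof.* We may assume that $x=0$. Write $T:=T_K(0)$ and $N:=\hat N_K(0)$.

[(1) ⟹ (3)]. Let $\kappa\ge\varepsilon>0$ on a nonempty convex set $W$. As $\kappa$ is $1$-Lipschitz and vanishes on $T$, the set $W$ misses the open convex set $T+\{d:\|d\|<\varepsilon\}$. Separation gives $m\in X^*$ with $\|m\|=1$ and

$$\sup_Tm+\varepsilon\le\inf_Wm.$$

Since $T$ is a cone, $m\in T^o=M$ and $\inf_Wm\ge\varepsilon$. So $M$ has the tangential separation property, and Theorem 3.1 gives (3).

[(3) ⟹ (2)]. This is part of Theorem 3.1.

[(2) ⟹ (1)]. We first show that $M=N$. By (2.1), $M\subset N$. Given $u\in N$, apply Lemma 3.2 with $p_n:=-u$ for all $n$. By (3.1), the resulting function has $\partial f(0)=\{-u\}$. Hence $u\in M$ by (2).

We next show that $N$ is weak\* closed. Let $u$ belong to the weak\* closure of $N\cap B^*$, and suppose that $u\notin N$. Then there are $\eta>0$ and points $z_k\in K\setminus\{0\}$ with $z_k\to0$ and $u(z_k)>\eta\|z_k\|$ for all $k$. For each $n$, choose $u_n\in N\cap B^*$ such that

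$$u_n(z_k)>\eta\|z_k\|\qquad(k=1,\dots,n).$$

Lemma 3.2 applies to $p_n:=-u_n$ with $R=1$. For the resulting function $f$, assertion (2) gives $m\in N$ with $-m\in\partial f(0)$. By (3.1),

$$m(z_k)\ge\liminf_{n\to\infty}u_n(z_k)\ge\eta\|z_k\|\qquad\text{for all }k,$$

which contradicts $m\in N$. Thus $N\cap B^*$ is weak\* closed, and so is $N$ by the Krein–Šmulian theorem.

In particular, $M$ is weak\* Lindelöf, so by Theorem 3.1 it has the tangential separation property. If $d\notin T$, then $\kappa(d)>0$, and the choice $W=\{d\}$ gives $m\in M$ with $m(d)>0$. Hence $M^o\subset T$. The reverse inclusion follows from (2.1). Therefore $T=M^o$ is convex. Since $M$ is a weak\* closed convex cone, the bipolar theorem gives $T^o=M$. □

Suppose, for instance, that $C$ is convex and $g$ is Fréchet differentiable at $x$. The first multiplier cone in Theorem 3.2 is then

$$M=(C-x)^o+\{\lambda\circ g'(x):\lambda\in S^+,\ \lambda g(x)=0\}.\tag{3.3}$$

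Assertion (1) says that Abadie's condition $T_K(x)=M^o$ holds and that $M$ is weak\* closed. These familiar sufficient conditions (see [4, Section 5.2]) are thus both necessary for (2), in every Banach space.

For convex multiplier cones of the following common form, Theorem 3.1 gives a criterion stated entirely in $X$.

**Corollary 3.1.** *Let $q:X\to[0,\infty)$ be continuous and sublinear, and let $M=\mathbb R_+\partial q(0)$. Then each assertion of Theorem 3.1 is equivalent to the condition*

$$\inf_Wq=0\ \Longrightarrow\ \inf_W\kappa=0\qquad\text{for every nonempty convex }W\subset X.\tag{3.4}$$

*Proof.* The cone $M=\bigcup_{n\ge1}n\,\partial q(0)$ is weak\* $\sigma$-compact, hence weak\* Lindelöf. If $\inf_Wm>0$ for some $m\in M$, then $\inf_Wq>0$, because $m\le nq$ for some $n$. The converse follows from the Mazur–Orlicz theorem. So (3.4) is equivalent to the tangential separation property. □

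The corollary covers the cone (3.3) when $g$ is only Gâteaux differentiable, with

$$q(d)=\operatorname{dist}(d,T_C(x))+\operatorname{dist}(g'(x)d,\,-S+\mathbb Rg(x)).$$

It also covers Clarke's rule for finitely many locally Lipschitz inequalities, where $q$ is the maximum of $0$ and the Clarke derivatives of the active constraints. Restricted to singletons $W$, condition (3.4) is Abadie's inclusion $M^o\subset T_K(x)$. For convex sets in Hilbert space, a criterion in a similar spirit is the weak normal property of [2].

We now examine the hypotheses. The first example concerns the role of convexity in Definition 3.2.

*Example 3.1.* In $\mathbb R^2$, let $C=\{(s,t):t\ge-|s|^{3/2}\}$, $g(s,t)=t$ and $S=\mathbb R_+$. The feasible set is not convex in any neighbourhood of $0$. Nevertheless $T_K(0)=\mathbb R\times\{0\}$ and $\hat N_C(0)+\hat Ng(0)_o=\{0\}\times\mathbb R$, so the sharpened strong CHIP holds at $0$.

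Next, let $C=\mathbb R^2_+$, $g(s,t)=st$ and $S=\{0\}$. Then $T_K(0)^o=-\mathbb R_+^2=M$, but $T_K(0)=K$ is not convex. The function $f(s,t)=\max\{s-2t,\,t-2s\}$ is minimized on $K$ at $0$. The coordinates of each of its subgradients sum to $-1$, so $0\notin\partial f(0)+M$.

In a reflexive space $\hat N_K(x)$ is always weak\* closed. There, assertion (1) of Theorem 3.2 reduces to the two conditions $M=\hat N_K(x)$ and $M^o=T_K(x)$. This reduction fails in every other Banach space.

*Example 3.2.* Let $X$ be nonreflexive, and let $\varphi\in X^*$ have norm one without attaining it. Take $g=0$ and

$$K=C=\{z:\|z\|-\varphi(z)\le\|z\|^2\}.$$

At $x=0$ we have $M=\hat N_K(0)\supset B^*-\varphi$. Hence

$$T_K(0)\subset M^o\subset\{d:\|d\|\le\varphi(d)\}=\{0\},$$

so both conditions hold. However, for each $t\in(0,1)$ there is a unit vector $d$ with $\varphi(d)\ge1-t$, and then $td\in K$. Thus $\varphi\notin M$ and $M\ne T_K(0)^o$. By Theorem 3.2, some continuous convex objective minimized at $0$ has no multiplier.

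The next example shows that Theorem 3.2 fails for Gâteaux derivatives. It also shows that no condition on the pair $(T_K(x),M)$ alone can replace assertion (1) of Theorem 3.1.

*Example 3.3.* Let $C=X=Y=\ell_2$, $S=\{0\}$ and $x=0$. Define $A$ on the standard basis by $Ae_k=e_k/k$. Choose finitely supported unit vectors $d_n$ that are dense in the unit sphere, and increasing indices $k_n$ with $e_{k_n}\perp d_n$. Put

$$a_n:=\|Ad_n\|,\qquad t_n:=8^{-n},\qquad z_n:=t_n(d_n+a_ne_{k_n}),\qquad\rho_n:=t_na_n/2,$$

and define

$$g(z):=Az-\sum_n\max\Big\{0,\,1-\frac{\|z-z_n\|}{\rho_n}\Big\}Az_n.$$

The balls $B(z_n,\rho_n)$ lie in the disjoint shells $t_n/2\le\|z\|\le2t_n$, and $\|Az_n\|\le4\rho_n$. So $g$ is Lipschitz, and $g(0)=g(z_n)=0$.

Fix $d\in X$ and $t>0$. If $td$ lies in none of the balls, then $g(td)=tAd$. If $td\in B(z_n,\rho_n)$, comparison of the $k_n$-th coordinates gives $t|\langle d,e_{k_n}\rangle|\ge\rho_n$, whence

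$$\|g(td)-tAd\|\le4t\,|\langle d,e_{k_n}\rangle|.$$

Here $n\to\infty$ as $t\downarrow0$. Thus $g$ has Gâteaux derivative $A$ at $0$. Since $g$ is Lipschitz, $T_K(0)\subset\ker A=\{0\}$. The cone (3.3) is $M=A(\ell_2)$, which differs from $T_K(0)^o=\ell_2$, and it corresponds to $q(d)=\|Ad\|$.

For a unit vector $d$, take a subsequence along which $d_n\to d$. Along it,

$$\operatorname{dist}(t_nd,K)/t_n\le\|d-d_n\|+a_n\to\|Ad\|.$$

Hence $\kappa\le q$. By Corollary 3.1, the multiplier rule holds for all locally Lipschitz objectives. The linear constraint $Az=0$ has the same contingent cone and the same $M$, yet for it the rule fails for every linear objective outside $A(\ell_2)$.

Finally, the Lindelöf assumption in Theorem 3.1 cannot be omitted in any nonseparable space.

*Example 3.4.* Let $X$ be nonseparable, and fix $u\in X^*$ and $d\in X$ with $u(d)=1$. By Riesz's lemma, choose unit vectors $x_\beta\in\ker u$, indexed by the countable ordinals, such that

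$$\operatorname{dist}(x_\beta,\operatorname{span}\{x_\alpha:\alpha<\beta\})\ge1/2.$$

The vectors $w_{\alpha\beta}:=d+x_\alpha+x_\beta$, $\alpha<\beta$, have mutual distances at least $1/2$ and norms at most $L:=\|d\|+2$. Using a standard device from set theory, fix for each $\beta$ an injection $c_\beta:\{\alpha:\alpha<\beta\}\to\mathbb N$. Let $x=0$ and

$$K:=\{0\}\cup\{2^{-c_\beta(\alpha)}w_{\alpha\beta}:\alpha<\beta\},\qquad M:=X^*\setminus\{tu:t>0\}.$$

We show that assertion (1) fails. Put $W:=\{w:u(w)=1\}$, and choose $\varepsilon>0$ with $\varepsilon(1+L\|u\|)<1/4$. Suppose that $\kappa(w)<\varepsilon$ for some $w\in W$. Then there are $t_k\downarrow0$ and $y_k\in K$ with $\|w-y_k/t_k\|<\varepsilon$. The numbers $s_k:=u(y_k)$ satisfy $|1-s_k/t_k|\le\varepsilon\|u\|<1$, so they are positive and tend to $0$. Each $y_k/s_k$ is one of the vectors $w_{\alpha\beta}$, and

$$\|w-y_k/s_k\|\le\varepsilon+\varepsilon L\|u\|<1/4.$$

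All the $y_k$ therefore come from a single pair $(\alpha,\beta)$. So $s_k$ is constant, a contradiction. Thus $\kappa\ge\varepsilon$ on $W$. Only the positive multiples of $u$ have a positive infimum on $W$, so (1) fails.

We show that assertion (2) holds. Suppose that a continuous convex $f$ is minimized on $K$ at $0$ and that $0\notin\partial f(0)+M$. Then $\partial f(0)$ consists of negative multiples of $u$, so $f'(0;d+2x_\alpha)<0$ for every $\alpha$. Consequently there are $n\in\mathbb N$ and an uncountable set $\Gamma$ of indices such that

$$f(t(d+2x_\alpha))<f(0)\qquad(\alpha\in\Gamma,\ 0<t\le2^{-n}).$$

Choose $\beta\in\Gamma$ with infinitely many predecessors in $\Gamma$. One of them, $\alpha$, has $c_\beta(\alpha)\ge n$. By convexity, $f(2^{-c_\beta(\alpha)}w_{\alpha\beta})<f(0)$, which is impossible.

## 4. Conditions for Strong Duality with Nonconvex Constraints

Convexity of $K$ is not needed for the multiplier rule. We close with a short argument showing that it is needed for duality. Consider the Fenchel–Lagrange dual

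$$(D_f)\quad\sup_{u\in X^*,\ \lambda\in S^+}\{-f^*(-u)-(\lambda g+\delta_C)^*(u)\},$$

which was studied for convex data in [7]. For $x\in K$, put

$$G(x):=\{u\in X^*:\ \exists\lambda\in S^+,\ \lambda g(x)=0,\ u(z-x)\le\lambda g(z)\ \ \forall z\in C\}.$$

Clearly $G(x)\subset(K-x)^o$. The convexity argument below is in the spirit of Borwein and O'Brien [5].

**Theorem 4.1.** *Let $C\subset X$ and $g:X\to Y$ be such that $K$ is nonempty and closed. Then (1) and (2) below are equivalent.*

*(1) $K$ is convex, and $(K-x)^o=G(x)$ for each $x\in K$.*

*(2) $\min(P_f)=\max(D_f)$ for each continuous convex $f:X\to\mathbb R$ for which $(P_f)$ has a minimizer.*

*Proof.* For $x\in K$, $u\in X^*$ and $\lambda\in S^+$, the difference between $f(x)$ and the dual objective is the sum of three nonnegative terms:

$$[f(x)+f^*(-u)+u(x)]+[(\lambda g+\delta_C)^*(u)-u(x)+\lambda g(x)]+[-\lambda g(x)].$$

Hence, for a minimizer $x$, the equality in (2) holds exactly when $0\in\partial f(x)+G(x)$.

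[(1) ⟹ (2)]. As $K$ is convex, each minimizer $x$ satisfies $0\in\partial f(x)+(K-x)^o=\partial f(x)+G(x)$.

[(2) ⟹ (1)]. If $u\in(K-x)^o$, then $x$ minimizes $-u$ on $K$, so $u\in G(x)$.

To prove convexity, let $y\in\operatorname{conv}K$. By Ekeland's principle, some $x\in K$ minimizes

$$f:=\|\cdot-y\|+\tfrac12\|\cdot-x\|$$

on $K$. By (2), there is $v\in\partial f(x)$ with $-v\in(K-x)^o$. Then $f(y)-f(x)\ge v(y-x)\ge0$, that is, $\frac12\|y-x\|\ge\|y-x\|$. Hence $y=x\in K$. □

In the partially finite case, where $Y=\mathbb R^m$, $g(z)=b-Az$ with $A$ continuous and linear, and $S$ is polyhedral, we have $G(x)=(C-x)^o+(D-x)^o$. The equality in (1) is then the usual strong CHIP formula, although $C$ need not be convex. If $C$ is closed and convex, maximization over $u$ reduces $(D_f)$ to the Lagrange dual, and we recover [14, Theorem 4.1].
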